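# Exact Comparison of Arguments: A Dichotomy for Regular Local Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradual valuation gives a value to each argument of an attack graph, and arguments are then ranked or selected by comparing values. We study the cost of exact comparison for the local valuations of Cayrol and Lagasquie-Schiex. We assume that the valuation is *regular* (real-analytic, with negative partial derivatives), and we fix a bound $d\ge2$ on the number of direct attackers.

There are two cases. In the first, the value of an argument is determined by its branches, each recorded with the in-degrees along it, and the valuation is affine after a change of scale. In the second, comparing two arguments of an acyclic graph is PosSLP-hard. So is deciding whether an argument is well-defended, in a graph whose only cycle is a self-attack.

For regular valuations defined by polynomial conditions with integer coefficients, both problems are polynomial in the first case, even with cycles. In the second case they are equivalent to PosSLP on graphs whose only cycles are self-attacks. For the categoriser of Besnard and Hunter, both problems are equivalent to PosSLP on arbitrary finite graphs, and already on acyclic graphs with at most two attackers per argument.

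## 1. Introduction

In the framework of Dung (1995), a debate is a directed graph whose nodes are arguments and whose edges are attacks. Cayrol and Lagasquie-Schiex (2005) proposed two ways of extracting degrees of strength from this graph:

- In a *local valuation*, the value of an argument is a function of the values of its direct attackers. The standard example is the categoriser of Besnard and Hunter (2001).
- In a *global valuation*, the value is read from the branches that lead to the argument. These branches are treated independently, regardless of where they meet.

They also used values for selection: an argument is *well-defended* when none of its direct attackers is strictly better than it. Their conclusion asks for a computational study of this notion.

Much has since been learnt about computing with local valuations:

- *Existence and approximation.* Pu, Luo, Zhang, and Luo (2014) proved that the categoriser has a unique solution on every finite graph, and that iteration converges to it. Amgoud, Doder, and Vesic (2022) treat other valuations in the same way. Potyka (2019) gives convergence rates, and a linear bound for acyclic graphs which counts arithmetic operations at unit cost.
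- *Inverse problems.* Oren and Yun (2022) proved that it is NP-complete to decide whether some attack relation produces prescribed values under the weighted categoriser.

However, a ranking depends on the exact order of the values, and an approximation gives this order only if the values are far enough apart. We know of no earlier result on the complexity of this exact order, even for the categoriser.

We show that, for regular valuations, the answer depends on whether the local valuation is also a global one. The reference problem is PosSLP: is the integer computed by a given arithmetic circuit positive? For each fixed bound $d\ge2$ on the number of direct attackers, we prove the following.

- A regular local valuation is determined by branches, recorded with their in-degrees, if and only if it is affine in some scale (Theorem 1).
- Under every other regular local valuation, comparing two arguments of an acyclic graph is PosSLP-hard. Well-defendedness is PosSLP-hard as soon as one self-attack is allowed (Theorem 2).
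- If the valuation is also algebraic, the first case is polynomial, and the second is equivalent to PosSLP on graphs whose only cycles are self-attacks (Theorem 3).

For the categoriser, we obtain the exact complexity with no restriction on the finite graph (Theorem 4).

Several of the techniques have precedents. Layer-by-layer simulation of arithmetic circuits appears in the work of Tarasov and Vyalyi (2008) and Etessami and Yannakakis (2009). Miltzow and Schmiermann (2021) obtain multiplication from the curvature of a smooth constraint at a doubly exponentially small scale, when exact addition is available. The closest dichotomy is that of Doron-Arad and Mossel (2026), for neural networks with rational weights. It separates polynomial from piecewise linear activations, and leaves other smooth activations unclassified. Our upper bound for the categoriser follows the method of Etessami, Stewart, and Yannakakis (2012).

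The difficulty here is that an attack graph has no weights, and a valuation need not offer exact addition or subtraction. There are no coefficients that could be chosen to cancel first-order terms. We cancel them by exchanging two subgraphs, an operation which leaves the branches unchanged.

Section 2 fixes the framework. Section 3 characterises the valuations determined by branches, Section 4 gives the complexity results, and Section 5 concludes. The proofs are collected in Appendix A.

## 2. Local valuations and their decision problems

An *attack graph* is a finite set $\mathcal A$ of arguments with a relation $\mathcal R\subseteq\mathcal A\times\mathcal A$. We write $N=|\mathcal A|$, and $\mathcal R^-(A)$ for the set of direct attackers of $A$. A *leaf* is an argument with no attacker. The *degree* of the graph is the maximum of $|\mathcal R^-(A)|$. A graph is *quasi-acyclic* if its only cycles are self-attacks.

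### 2.1 Local schemes

**Definition 1 (Local scheme)** *A local scheme is a sequence $F$ of symmetric, non-increasing functions $F_n:[0,1]^n\to[0,1]$ such that $F_0=1$ and $F_{n+1}(x,y)\le F_n(x)$. A valuation of a graph is a map $v:\mathcal A\to[0,1]$ such that*
$$v(A)=F_n(v(B_1),\dots,v(B_n))\quad\text{when }\mathcal R^-(A)=\{B_1,\dots,B_n\}.$$

Each generic gradual valuation of Cayrol and Lagasquie-Schiex (2005, Definition 6) with values in $[0,1]$ gives a local scheme. In their notation, $F_n=g\circ h$.

**Definition 2 (Regular, algebraic and neutral schemes)** *A local scheme is:*

- ***regular*** *if each $F_n$ is real-analytic on $(0,1]^n$ (it extends analytically to a neighbourhood of this set), and its partial derivatives are negative there;*
- ***algebraic*** *if the graph of each $F_n$ is defined by a Boolean combination of polynomial inequalities with integer coefficients;*
- ***neutral*** *if each $F_n$ is continuous on $[0,1]^n$ and $F_{n+1}(x,0)=F_n(x)$.*

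**Example 1** The following schemes are regular. Weighted and bipolar semantics are taken with a uniform weight and without supports.

| Semantics | $F_n(x)$ for $n\ge1$ |
|---|---|
| Categoriser (Besnard & Hunter, 2001) | $1/(1+\sum x_i)$ |
| Reciprocal of the $\alpha$-burden number, $\alpha>0$ (Amgoud et al., 2016) | $1/(1+(\sum x_i^\alpha)^{1/\alpha})$ |
| Social product semantics, rescaled, $0<\tau<1$ (Leite & Martins, 2011) | $\prod(1-\tau x_i)$ |
| Quadratic energy (Potyka, 2018) | $1/(1+(\sum x_i)^2)$ |
| Cardinality-based semantics (Amgoud et al., 2017) | $1/(1+n+\frac1n\sum x_i)$ |

The first four are neutral. All are algebraic when $\alpha$ and $\tau$ are rational.

**Notation:** From now on, $F$ is a fixed regular scheme and $d\ge2$ is a fixed integer. We put
$$S=F_2,\qquad m=F_d(1,\dots,1),\qquad I=[m,1].$$
The partial derivatives of $S$ are written $S_1,S_2,S_{11},S_{12}$. A *term* is built from variables, the constant $1$ and the symbols $F_1,\dots,F_d$. A term without variables is an attack tree. The set of the values of these terms is denoted by $K$, and elements of $K$ are used freely inside terms. All norms are maximum norms.

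**Property 1 (Basic facts)**

1. *We have $m>0$, and every valuation of a graph of degree at most $d$ has its values in $I$. Moreover, $F_n(I^n)\subseteq[m,1)$ for $1\le n\le d$.*
2. *A quasi-acyclic graph has exactly one valuation.*
3. *The set $K$ is infinite.*

### 2.2 Decision problems

**Definition 3 (Comparison and well-defendedness)** *On a class of graphs that have a unique valuation $v$, we consider two problems.*

- **Compare:** *given a graph and two arguments $A,B$, is $v(A)>v(B)$?*
- **Well-Defended:** *given a graph and an argument $A$, is $v(B)\le v(A)$ for every $B\in\mathcal R^-(A)$?*

**Definition 4 (PosSLP)** *A straight-line program starts from $z_0=1$ and defines each of $z_1,\dots,z_L$ as the sum, difference or product of two earlier numbers. PosSLP asks whether $z_L>0$.*

Hardness refers to polynomial-time many-one reductions, and equivalence to polynomial-time Turing reductions.

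PosSLP was introduced by Allender, Bürgisser, Kjeldgaard-Pedersen, and Miltersen (2009). It captures polynomial time with exact real arithmetic, and both the sum-of-square-roots problem and polynomial identity testing reduce to it. It is not known to be in NP, and the known upper bounds lie in the counting hierarchy (Allender et al., 2009; Meiburg, 2026). Under a conjecture on circuits for radicals of polynomials, PosSLP $\in$ BPP would imply NP $\subseteq$ BPP (Bürgisser & Jindal, 2024).

## 3. Local valuations determined by branches

### 3.1 Profiles

A *branch* of $A$ is a path from a leaf to $A$. The valuation with tuples of Cayrol and Lagasquie-Schiex records the length of each branch. We record slightly more.

**Definition 5 (Profile, branch-determined scheme)** *The profile of a branch $A_k-\dots-A_1-A_0$ of $A_0$ is $(n_0,\dots,n_{k-1})$, where $n_j=|\mathcal R^-(A_j)|$. A leaf has one branch, with the empty profile.*

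*The scheme is branch-determined up to degree $d$ if, in acyclic graphs of degree at most $d$, two arguments with the same multiset of profiles always have the same value.*

This is the analogue for profiles of the independence of branches (Cayrol & Lagasquie-Schiex, 2005, Property 11).

**Example 2** Let $u=F_1(1)$, and consider the two trees
$$S(S(1,1),S(u,u))\qquad\text{and}\qquad S(S(1,u),S(u,1)).$$
Each root has two branches of profile $(2,2)$ and two of profile $(2,2,1)$. The categoriser gives the roots the values $6/11$ and $5/9$, so it is not branch-determined up to degree 2. The two values also differ whenever $S(x,y)$ is a strictly convex function of $x+y$, as in the cardinality-based semantics.

### 3.2 Characterisation

**Definition 6 (Linear scheme)** *The scheme is linear up to degree $d$ if there are an analytic function $\psi$ on $I$ with $\psi'>0$, and real numbers $a_n>0$ and $b_n$, such that*
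$$\psi(F_n(x))=b_n-a_n\sum_{i=1}^n\psi(x_i)\qquad(x\in I^n,\ 1\le n\le d).\tag{1}$$

By an affine change of $\psi$, we always assume that $\psi(1)=0$ and $\psi'(1)=1$.

**Theorem 1** *For a regular scheme and $d\ge2$, the following conditions are equivalent.*

1. *The scheme is branch-determined up to degree $d$.*
2. *The scheme is linear up to degree $d$.*
3. *With $\omega(t)=S_1(t,1)/S_2(t,1)$, the function $\omega(F_n(x))\,\partial_1F_n(x)/\omega(x_1)$ is constant on $I^n$, for each $1\le n\le d$.*

For an algebraic scheme, the third condition is a first-order sentence over the reals, so it is decidable.

The theorem rests on two lemmas, which measure the effect of the exchange made in Example 2.

**Definition 7 (Fork, exchange defect, natural scale)** *A fork is a term $T(x,y)$ in which $x$ and $y$ each occur exactly once, at the same depth. We put*
$$M_T(x,x',y,y')=S(T(x,y),T(x',y')),$$
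*and we define the exchange defect of $T$ by*
$$\Delta_T(x,x',y,y')=M_T(x,x',y,y')-M_T(x,x',y',y).$$
*The natural scale is the solution $\psi$ on $(0,1]$ of*
$$\psi''(t)=\frac{S_{11}(t,t)-S_{12}(t,t)}{S_1(t,t)}\,\psi'(t),\qquad\psi(1)=0,\quad\psi'(1)=1.$$

The natural scale is analytic, has a positive derivative, and does not depend on $d$. For $T=S$, the equation $\Delta_T=0$ is the bisymmetry equation, which Aczél (1948) used to characterise quasi-arithmetic means. Lemma 2 below is a result of the same kind.

**Lemma 1** *For every fork $T$, we have $\Delta_T=(x-x')(y-y')E_T$ with $E_T$ smooth on $I^4$. Let $\kappa_T(t)=E_T(t,t,t,t)$. Then, with $\psi$ the natural scale and $z=T(t,t)$,*
$$\kappa_T(t)=\frac{S_1(z,z)}{\psi'(z)}\,(\psi\circ T)_{xy}(t,t).$$

**Lemma 2** *If $\kappa_T$ vanishes on $I$ for every fork $T$, then (1) holds with the natural scale.*

### 3.3 Which schemes are branch-determined?

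**Property 2 (Uniqueness for linear schemes)** *If (1) holds, then $na_n<1$ for $1\le n\le d$, and every graph of degree at most $d$ has exactly one valuation.*

**Property 3 (Neutral schemes)** *For every regular neutral scheme, there is a $d$ such that the scheme is not branch-determined up to degree $d$.*

**Example 3** The two schemes
$$F_n(x)=2^{-n}\Big(2-\frac1n\sum x_i\Big)\qquad\text{and}\qquad F_n(x)=2^{2^{1-n}}\prod(1+x_i)^{-1/(n2^n)}-1$$
are regular, algebraic, and linear up to every degree. Their scales are $x-1$ and $2\ln\frac{1+x}2$. So an algebraic scheme may have a transcendental scale.

## 4. Graduality and complexity

### 4.1 Schemes that are not branch-determined

Any failure of branch-determination is enough to simulate integer arithmetic.

**Theorem 2** *Let $F$ be a regular scheme which is not branch-determined up to degree $d$. For graphs of degree at most $d$:*

1. *Compare is PosSLP-hard on acyclic graphs.*
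2. *Well-Defended is PosSLP-hard on graphs whose only cycle is one self-attack.*
3. *For every $r\ge1$, some acyclic graph with $O(r)$ arguments contains $A,B$ with $0<v(A)-v(B)\le2^{-2^r}$.*

The scheme need not be algebraic, or even computable. By Property 3, the theorem applies to every regular neutral scheme for some $d$. With Example 2, this covers all the schemes of Example 1.

The reduction represents a number by the difference between the values of two arguments. By Lemma 1, an exchange multiplies two such differences. The factor $E_T$ is unknown, but we can make it almost the same throughout each layer of a circuit. The following lemma provides the gate that we need.

**Lemma 3** *Assume the hypothesis of Theorem 2. Write $\xi=(x_1,x_1',\dots,x_4,x_4')$ and $\delta_i=x_i-x_i'$. There are terms $G(\xi)$ and $G^*(\xi)$, a closed interval $J\subseteq I$ and an integer $C\ge2$ with the following properties.*

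1. *$G$ and $G^*$ are increasing in each variable and map $J^8$ into $J$. At $(t,\dots,t)$ they have the same value $\Phi(t)$, and $\Phi$ is $C$-Lipschitz on $J$.*
2. *There are functions $Q_1,Q_2:J^8\to(0,C]$ and $q:J\to(0,C]$ such that, for $\xi\in J^8$ and $t\in J$,*
$$G(\xi)-G^*(\xi)=\delta_1\delta_2\,Q_1(\xi)+\delta_3\delta_4\,Q_2(\xi),$$
$$\left|\frac{Q_i(\xi)}{q(t)}-1\right|\le C\,\|\xi-(t,\dots,t)\|.$$
3. *$J$ contains distinct elements of $K$ that are arbitrarily close to each other.*
4. *If $f$ is the fixed point of $t\mapsto S(t,1)$, then $J\subseteq[m,f]$ or $J\subseteq[f,1]$.*

### 4.2 The dichotomy for algebraic schemes

**Theorem 3** *Let $F$ be a regular algebraic scheme, and fix $d\ge2$.*

1. *If $F$ is branch-determined up to degree $d$, then Compare and Well-Defended are in P on all graphs of degree at most $d$. In these graphs, two distinct values differ by at least $2^{-N^{O(1)}}$.*
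2. *Otherwise, both problems are equivalent to PosSLP on quasi-acyclic graphs of degree at most $d$.*

The first part needs more than linear algebra, since the numbers $b_n$ in (1) may be transcendental. We show that they are algebraic numbers, logarithms or elliptic logarithms, up to an algebraic factor. Lower bounds for linear forms in logarithms then separate the values.

**Note:** The two cases differ whatever the complexity of PosSLP. Polynomially many digits separate distinct values in the first case, whereas exponentially many may be needed in the second (Theorem 2, part 3).

### 4.3 The case of the categoriser

For the categoriser, the lower bound needs no self-attack, and the upper bound needs no restriction on cycles or degrees. We also treat the rule that selects the arguments of value above $1/2$ (Cayrol & Lagasquie-Schiex, 2005, footnote 5).

**Theorem 4** *For the categoriser, Compare, Well-Defended and the problem "is $v(A)>1/2$?" are equivalent to PosSLP on the class of all finite graphs. All three are PosSLP-hard on acyclic graphs of degree at most 2.*

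The usual algorithm starts from $x^0=(1,\dots,1)$ and iterates $x^{k+1}=\Gamma(x^k)$, where
$$\Gamma(x)_A=\frac1{1+\sum_{B\in\mathcal R^-(A)}x_B}.$$
The values converge geometrically. The ranking can take much longer to settle.

**Consequence 1** *There are arbitrarily large quasi-acyclic graphs of degree 2, with arguments $D$ and $B$, such that $v(D)<v(B)$ under the categoriser, but $x^k_D>x^k_B$ for every even $k$ with $2\le k\le2^{\Omega(N)}$.*

## 5. Conclusion

For regular local valuations and a fixed bound on the degree, the cost of exact comparison is governed by the independence of branches.

- If values are determined by branch profiles, the valuation is affine in some scale. When it is algebraic, the ranking and the well-defended arguments can be computed in polynomial time.
- Otherwise, both tasks are PosSLP-hard. For a large enough degree bound, this is the case for every regular neutral valuation.

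The lower bounds concern exact comparison, and do not prevent efficient approximation of the values. The classification does not cover non-smooth schemes, such as those that aggregate attackers by their maximum. We also leave open whether the self-attack in Theorem 2 can always be removed, and which algebraic schemes other than the categoriser remain reducible to PosSLP on graphs with arbitrary cycles.

## Appendix A. The proofs

We often use the *identity principle*: an analytic function on a compact box which vanishes on a product of infinite sets vanishes everywhere. It follows from the one-variable identity theorem, applied to one variable at a time.

**Proof (of Property 1)** For all $n$ and all $x\in[0,1]^n$,
$$F_n(x)\ge F_n(1,\dots,1)\ge F_{n+1}(1,\dots,1,\tfrac12)>F_{n+1}(1,\dots,1)\ge0.$$
So $m>0$, and $F_n\ge m$ for $n\le d$. For $n\ge1$ and $x\in(0,1]^n$, we have $F_n(x)<F_n(x/2)\le1$. This proves part 1.

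For part 2, take $d$ at least the degree of the graph, and evaluate the arguments in topological order, ignoring self-attacks. A self-attacking argument requires $z-F_n(z,x_2,\dots,x_n)=0$ with $z\in I$. The left side is continuous and strictly increasing in $z$, non-positive at $m$, and positive at 1. So there is exactly one solution.

Finally, $F_1\circ F_1$ is strictly increasing on $I$ and sends 1 below 1. The orbit of 1 is thus a strictly decreasing sequence in $K$. □

**Proof (of Lemma 1)** The defect vanishes when $y=y'$. It also vanishes when $x=x'$, because $S$ is symmetric. Integrating in $x$ and in $y$ gives the factorisation, with
$$E_T=\int_0^1\!\!\int_0^1(\partial_x\partial_y\Delta_T)\big(x'+\sigma(x-x'),\,x',\,y'+\tau(y-y'),\,y'\big)\,d\sigma\,d\tau.$$
At $(t,t,t,t)$, the operator $\partial_x\partial_y$ gives:

- $S_{11}T_xT_y+S_1T_{xy}$ on $S(T(x,y),T(x',y'))$;
- $S_{12}T_xT_y$ on $S(T(x,y'),T(x',y))$.

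Here the derivatives of $S$ are taken at $(z,z)$. Hence
$$\kappa_T(t)=S_1(z,z)\Big(T_{xy}+\frac{\psi''(z)}{\psi'(z)}T_xT_y\Big)=\frac{S_1(z,z)}{\psi'(z)}(\psi\circ T)_{xy}(t,t).\qquad\square$$

**Proof (of Lemma 2)** Let $T$ be a fork and $c,c'\in K$. Then $T(S(x,c),S(y,c'))$ is a fork. Applying Lemma 1 to it at $t=1$, and using $S_1\ne0$, we get
$$(\psi\circ T)_{xy}\big(S(1,c),S(1,c')\big)=0.$$
The set $S(1,K)$ is infinite. So $(\psi\circ T)_{xy}=0$ on $I^2$, for every fork $T$.

Put $\varphi=\psi^{-1}$ and $f_n(u)=\psi(F_n(\varphi(u_1),\dots,\varphi(u_n)))$ on $\psi(I)^n$. The vanishing of a mixed derivative is preserved when each variable is changed separately. We use two families of forks, with $c_i\in K$.

- For $2\le n\le d$, the forks $F_n(x,y,c_3,\dots,c_n)$ and the identity principle give $\partial_1\partial_2f_n=0$.
- For $1\le n\le d$, since $\partial_1\partial_2f_2=0$, the forks $F_n(S(x,y),c_2,\dots,c_n)$ give
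$$\partial_1^2f_n\big(f_2(u,w),\psi(c_2),\dots,\psi(c_n)\big)\cdot\partial_1f_2(u,w)\cdot\partial_2f_2(u,w)=0.$$
The last two factors do not vanish, and $f_2$ has infinite range. So $\partial_1^2f_n=0$ by the identity principle.

By symmetry, all second derivatives of $f_n$ vanish. Thus $f_n$ is affine, symmetric and strictly decreasing, which is (1). □

**Proof (of Theorem 1)**

*1 implies 2.* Let $T$ be a fork, and substitute terms without variables for $x,x',y,y'$. The two trees compared by $\Delta_T$ differ by the exchange of the subtrees $y$ and $y'$. The paths from the root to these two positions carry the same sequence of in-degrees. So the two roots have the same multiset of profiles, and $\Delta_T=0$ on $K^4$. Then $\Delta_T=0$ on $I^4$, so $\kappa_T=0$, and Lemma 2 applies.

*2 implies 1.* Let $\ell_n(u)=b_n-na_nu$. If $A$ has the attackers $B_1,\dots,B_n$, equation (1) reads
$$\psi(v(A))=\frac1n\sum_i\ell_n\big(\psi(v(B_i))\big).$$
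Give a branch of profile $(n_0,\dots,n_{k-1})$ the weight $1/(n_0\cdots n_{k-1})$. By induction in topological order, the weights of the branches of an argument sum to 1. Since each $\ell_n$ is affine, the same induction gives
$$\psi(v(A))=\sum_{\text{branches of }A}\frac{(\ell_{n_0}\circ\dots\circ\ell_{n_{k-1}})(0)}{n_0\cdots n_{k-1}}.$$
This depends only on the multiset of profiles.

*2 is equivalent to 3.* Differentiating (1) for $n=2$ gives $S_1(x,y)/S_2(x,y)=\psi'(x)/\psi'(y)$, so $\omega=\psi'$. Differentiating (1) for any $n$ then shows that the function in condition 3 equals $-a_n$.

Conversely, call its constant value $-a_n$, which is negative, and let $\psi(x)=\int_1^x\omega$. By symmetry, all partial derivatives of $\psi(F_n(x))+a_n\sum_i\psi(x_i)$ vanish. This gives (1). □

**Proof (of Property 2)** By (1) and Property 1,
$$na_n\big(\psi(1)-\psi(m)\big)=\psi(F_n(m,\dots,m))-\psi(F_n(1,\dots,1))<\psi(1)-\psi(m).$$
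So $na_n<1$. In the scale $\psi$, the valuations are therefore the fixed points of a contraction of $\psi(I)^N$. □

**Proof (of Property 3)** Suppose that the scheme is branch-determined up to every degree. By the proof of Theorem 1, equation (1) holds for every $n$ with the natural scale. By analyticity it extends to $(0,1]^n$. So, for $x,x'\in(0,1]^n$ and $0<y\le1$,
$$\psi(F_{n+1}(x,y))-\psi(F_{n+1}(x',y))=-a_{n+1}\sum_i\big(\psi(x_i)-\psi(x_i')\big).$$
Let $y$ tend to 0. By neutrality, the left side tends to $\psi(F_n(x))-\psi(F_n(x'))$. Hence $a_{n+1}=a_n$ for all $n\ge1$. Property 2 then gives $na_1<1$ for all $n$, although $a_1>0$. □

**Proof (of Lemma 3)** By Theorem 1 and Lemma 2, there is a fork $T$ such that $\kappa_T$ is not identically zero. By Lemma 1, $\kappa_T$ is analytic, so it has finitely many zeros in $I$. Put
$$\mu_1=M_T(x_1,x_1',x_2,x_2'),\qquad\mu_1^*=M_T(x_1,x_1',x_2',x_2),$$
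$$\mu_2=M_T(x_3,x_3',x_4,x_4'),\qquad\mu_2^*=M_T(x_3,x_3',x_4',x_4).$$
For $c\in K$, let $H(u,w)$ be either $S(S(u,w),c)$ or $F_1(S(S(u,w),c))$, and put
$$G=H(\mu_1,\mu_2),\qquad G^*=H(\mu_1^*,\mu_2^*).$$
In each of these terms, the eight variables occur once and at the same depth. Choose the form of $H$ that makes this depth even. Then $G$ and $G^*$ are strictly increasing in each variable, and they have the same restriction $\Phi$ to the diagonal.

*Choice of $c$.* For fixed $t$, the number $\Phi(t)$ is a strictly monotone function of $c$. So each zero of $\kappa_T$ is a fixed point of $\Phi$ for at most one $c$. As $K$ is infinite, we can choose $c$ so that no fixed point of $\Phi$ is a zero of $\kappa_T$.

Since $\Phi(1)<1$, the sequence $t_k=\Phi^k(1)$ of elements of $K$ decreases strictly to a fixed point $p\in I$. We have $\kappa_T(p)\ne0$. By monotonicity, $G$ and $G^*$ map $[p,t_k]^8$ into $[p,t_k]$.

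*The difference.* With $\mu=(\mu_1,\mu_2)$ and $\mu^*=(\mu_1^*,\mu_2^*)$,
$$G-G^*=\sum_{i=1}^2(\mu_i-\mu_i^*)\int_0^1\partial_iH\big(\mu^*+\sigma(\mu-\mu^*)\big)\,d\sigma.$$
By Lemma 1, this equals $\delta_1\delta_2Q_1+\delta_3\delta_4Q_2$, with $Q_1,Q_2$ smooth on $I^8$. Since $H$ is symmetric, $Q_1$ and $Q_2$ have the same value at $(t,\dots,t)$, namely
$$q(t)=\kappa_T(t)\,\partial_1H(w,w),\qquad\text{where }w=M_T(t,t,t,t).$$
Thus $q(p)\ne0$. Exchanging $G$ and $G^*$ if necessary, we assume that $q(p)>0$.

*Choice of $J$.* Take $J=[p,t_k]$, with $k$ so large that $Q_1$ and $Q_2$ are positive on $J^8$. If $p<f$, also require $t_k\le f$. Then parts 3 and 4 hold. The functions $\Phi,Q_1,Q_2$ are bounded and Lipschitz, and $q$ has a positive minimum on $J$. So parts 1 and 2 hold for a large enough $C$. □

**Proof (of Theorem 2)** Take $G,G^*,J,C$ from Lemma 3, and two terms without variables whose values lie in $J$ and have a difference in $(0,1/(2C)]$. These finitely many objects depend only on $F$ and $d$. They are built into the reduction, which never evaluates the scheme.

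We construct a circuit with gates $F_0,\dots,F_d$. To turn it into an acyclic attack graph, represent each gate by $d$ arguments, and let each of them be attacked by the $i$-th representative of the $i$-th input, for every $i$. The attackers of an argument are then distinct, even when an input is repeated.

A *pair* is an ordered pair of gates with values in $J$. Its *difference* is the first value minus the second. Applying $(G,G^*)$ to four pairs gives a new pair and adds $O(1)$ gates.

*Step 1: a very small difference.* Given a pair $(x,x')$ with difference $\delta>0$, apply $(G,G^*)$ to $(x,x'),(x,x'),(x,x),(x,x)$. The new difference $\delta'$ satisfies $0<C\delta'\le(C\delta)^2$. Starting from the two terms chosen above, $r$ such steps give a pair $(x,x')$ whose difference $\varepsilon$ satisfies
$$0<\varepsilon\le2^{-2^r}.$$
This proves part 3.

*Step 2: a layered program.* Take an instance of PosSLP. Replacing its output $z$ by $2z-1$, we may assume that $z_L\ne0$. All its numbers have absolute value at most $Z=2^{2^L}$.

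Layer $k$ has registers for $0,z_0,\dots,z_k$. Each register of layer $k+1$ equals $y_1y_2+y_3y_4$, where each $y_i$ is a register of layer $k$ or its negative. Indeed, copies, sums, differences and products all have this form, because 0 and 1 are available.

We represent each register by a pair. At layer 0, the pair $(x,x')$ of Step 1 represents 1, and $(x,x)$ represents 0. The negative of a register is represented by the reversed pair. The register $y_1y_2+y_3y_4$ is represented by applying $(G,G^*)$ to the four corresponding pairs.

*Step 3: the error.* By monotonicity, the values of all pairs of layer $k$ lie in $[\Phi^k(x'),\Phi^k(x)]$. This is a subinterval of $J$ of length at most $C^k\varepsilon$. Define positive numbers
$$s_0=\varepsilon,\qquad s_{k+1}=q(\Phi^k(x))\,s_k^2.$$
For a register $y$ of layer $k$, let $\hat y$ be the difference of its pair divided by $s_k$. By Lemma 3, a register $y=y_1y_2+y_3y_4$ satisfies
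$$\hat y=\hat y_1\hat y_2(1+\theta_1)+\hat y_3\hat y_4(1+\theta_2),\qquad|\theta_i|\le\theta:=C^L\varepsilon.$$

Choose the least $r$ with $2^r>(L+1)(2^L+3)+LC$. Then $r=O(L)$ and $(8Z)^{L+1}\theta<1$.

Let $e_k$ be the largest error $|\hat y-y|$ in layer $k$, so that $e_0=0$. If $e_k\le1$, then $|\hat y_1\hat y_2-y_1y_2|\le3Ze_k$ and $|\hat y_1\hat y_2|\le4Z^2$, and likewise for $y_3,y_4$. Hence
$$e_{k+1}\le6Ze_k+8Z^2\theta.$$
By induction, $e_k\le(8Z)^{k+1}\theta<1$ for all $k\le L$.

Let $(Y,Y')$ represent $z_L$. As $z_L$ is a non-zero integer, $v(Y)-v(Y')$ is non-zero and has the sign of $z_L$. The graph has $O(L^2)$ arguments. This proves part 1.

*Step 4: well-defendedness.* If $J\subseteq[m,f]$, put $X=Y'$ and $X'=Y$. Otherwise $J\subseteq[f,1]$, and we add $X$ attacked by $Y$ and a leaf, and $X'$ attacked by $Y'$ and a leaf. In both cases, $v(X)\le f$, and $v(X)\le v(X')$ if and only if $z_L>0$.

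Add an argument $B$ attacked by itself and by $X'$, and an argument $A$ attacked by $B$ and by $X$. Then
$$v(B)=S(v(B),v(X')),\qquad v(A)=S(v(B),v(X))\ge S(1,f)=f\ge v(X).$$
So $A$ is well-defended if and only if $v(A)\ge v(B)$. This holds if and only if $v(X)\le v(X')$, which proves part 2. □

**Published results used for Theorems 3 and 4.** For $g_2,g_3\in\mathbb C$, let $\wp(u)=u^{-2}+\frac{g_2}{20}u^2+\frac{g_3}{28}u^4+\cdots$ be the Weierstrass function. It is meromorphic on $\mathbb C$, and its Laurent coefficients belong to $\mathbb Q[g_2,g_3]$. There are three cases:

- If $g_2^3\ne27g_3^2$, it is an elliptic function.
- If $g_2^3=27g_3^2\ne0$, it equals $\lambda^2/12+\lambda^2e^{\lambda u}/(e^{\lambda u}-1)^2$ for some $\lambda$ with $\lambda^4=12g_2$.
- If $g_2=g_3=0$, it equals $u^{-2}$.

**(A)** (Weierstrass; see Phragmén, 1885, and Hancock, 1910.) Let $\varphi$ be holomorphic near 0. Suppose that $P(\varphi(u),\varphi(w),\varphi(u+w))=0$ near $(0,0)$ for some non-zero polynomial $P$. Then $\varphi$ is an algebraic function of $u$, of some $e^{\lambda u}$, or of an elliptic function $\wp$. Thus it is algebraic over $\mathbb C(\wp)$ for some $g_2,g_3$.

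**(B)** Let $g_2,g_3$ be algebraic and let $\mathbb k$ be a number field. Let each of $u_1,\dots,u_d$ be a pole of $\wp$ or a point where $\wp$ takes an algebraic value. There is a constant $c$ such that, for all $\beta_i\in\mathbb k$ of logarithmic height at most $\eta$, where $\eta\ge2$, the sum $\sum\beta_iu_i$ is zero or has modulus at least $\exp(-\eta^c)$.

In the elliptic case, this follows from David (1995, Théorème 2.1). In the second case, $\lambda$ and the numbers $e^{\lambda u_i}$ are algebraic, and it follows from Baker (1975, Theorem 3.1). In the third case, the $u_i$ are algebraic, and it is Liouville's inequality.

**(C)** (Müller, 1987; Ko & Friedman, 1988.) If a function is analytic and polynomial-time computable on a compact interval, its integral between polynomial-time computable points can be computed to within $2^{-k}$ in time polynomial in $k$.

**(D)** (Allender et al., 2009.) A Boolean problem is in $\mathrm P^{\mathrm{PosSLP}}$ if it is decided in polynomial time by an algorithm with rational constants and unit-cost exact arithmetic and comparisons.

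**(E)** (Renegar, 1992, in the case of one free variable and a formula of fixed size.) Fix a bounded semialgebraic function defined with integer coefficients. Its value at a given point can be found to within $\varepsilon<1$ with $O(\log\log(3+1/\varepsilon))$ arithmetic operations and comparisons.

**(F)** (See Basu, Pollack, & Roy, 2006, Chapter 13.) A non-empty real set defined by a quantifier-free formula of length $\ell$, whose polynomials have integer coefficients and bounded degree, contains a point of norm at most $2^{2^{\ell^{O(1)}}}$.

**Proof (of Theorem 3)**

*Part 1.* By Theorem 1, equation (1) holds. The valuation is unique by Property 2.

*Step 1: algebraic data.* By quantifier elimination, a semialgebraic function defined over $\mathbb Q$ has derivatives of the same kind, and takes algebraic values at algebraic points. This applies to the $F_n$ and to $\psi'=\omega$. Put $m_n=F_n(1,\dots,1)$ and $\varphi=\psi^{-1}$. Then the following numbers are algebraic:

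- the numbers $m_n$;
- the numbers $a_n=-\psi'(m_n)\,\partial_1F_n(1,\dots,1)$;
- the Taylor coefficients of $\psi$ at 1, and hence those of $\varphi$ at 0.

Moreover, $b_n=\psi(m_n)$ by (1).

*Step 2: the nature of the $b_n$.* For small $u,w\le0$, equation (1) gives
$$S(\varphi(u+w),1)=S(\varphi(u),\varphi(w)).$$
As $S(\cdot,1)$ is injective, $\varphi(u+w)$ is a semialgebraic function of $\varphi(u)$ and $\varphi(w)$. These three quantities therefore satisfy a non-zero polynomial relation, which extends to all small complex $u,w$. By (A), there are $g_2,g_3\in\mathbb C$ and a non-zero $P\in\mathbb C[X,Y]$ such that
$$P(\varphi(u),\wp(u))=0\tag{2}$$
as a Laurent series at 0.

Normalise one coefficient of $P$ to 1, and regard the other coefficients and $g_2,g_3$ as unknowns. By Step 1, identity (2) is a system of polynomial equations over $\overline{\mathbb Q}$ in these finitely many unknowns. It has a complex solution, so by the Nullstellensatz it has an algebraic solution. We use this solution from now on.

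Replacing $P$ by a factor, we may assume that it is irreducible over $\overline{\mathbb Q}$. Since $\varphi$ is not constant, $P$ is then not divisible by $X-m_n$. So $P(m_n,Y)$ is a non-zero polynomial.

By analytic continuation, (2) holds along the interval $\psi(I)$, except at the poles of $\wp$. We have $\varphi(b_n)=m_n$. Hence either $b_n$ is a pole of $\wp$, or $\wp(b_n)$ is algebraic. So (B) applies to $b_1,\dots,b_d$.

*Step 3: the algorithm.* Given a graph, let $W_{AB}=a_{|\mathcal R^-(A)|}$ if $B$ attacks $A$, and $W_{AB}=0$ otherwise. Let $\chi_n$ be the indicator vector of the arguments with $n$ attackers. Then
$$(\mathrm{Id}+W)(\psi\circ v)=\sum_{n=1}^db_n\chi_n,\qquad\|W\|<1.$$
We compute the vectors $(\mathrm{Id}+W)^{-1}\chi_n$ exactly in the fixed number field $\mathbb k=\mathbb Q(a_1,\dots,a_d)$. In a basis of $\mathbb k$, this is rational linear algebra, so it takes polynomial time. We obtain
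$$\psi(v(A))-\psi(v(B))=\sum_{n=1}^d\beta_nb_n,$$
where the $\beta_n\in\mathbb k$ have polynomial bit size, and hence polynomial logarithmic height. By (B), this number is zero or has modulus at least $2^{-N^{O(1)}}$. As $\psi$ is Lipschitz on $I$, the stated gap follows.

The function $\psi'$ is Lipschitz and semialgebraic over $\mathbb Q$, so it is polynomial-time computable by bisection. By (C), each $b_n=\int_1^{m_n}\psi'$ is polynomial-time computable. Evaluating $\sum\beta_nb_n$ to polynomially many bits therefore tells us whether it is negative, zero or positive. This decides Compare. Well-Defended needs at most $d$ comparisons.

*Part 2.* Hardness is given by Theorem 2. For the upper bound, it is enough to treat Compare.

Suppose that $v(A)\ne v(B)$. The equations of the valuation, together with $w\,(v(A)-v(B))=1$, form a quantifier-free formula of polynomial length and bounded degree. It has a unique solution $(v,w)$. By (F), there is a fixed polynomial $\pi$ such that
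$$v(A)\ne v(B)\ \Longrightarrow\ |v(A)-v(B)|\ge2^{-2^{\pi(N)}}.\tag{3}$$

Fix a rational $m'$ with $0<m'\le m$. In topological order, each value is obtained from earlier values by one of finitely many functions. Such a function is either some $F_n$, or the map sending $x$ to the solution $z$ of $z=F_n(z,x)$. These functions are semialgebraic over $\mathbb Q$.

They are also Lipschitz for arguments in $[m',1]$. For the second kind, if $z\ge z'$ are the solutions for $x$ and $x'$, then
$$0\le z-z'\le F_n(z',x)-F_n(z',x').$$

Evaluate each function to within $\varepsilon=2^{-2^r}$ by (E), and project the result onto $[m',1]$. The number $\varepsilon$ is obtained by $r$ squarings, and the evaluations take $O(Nr)$ operations in total. The final error is at most $2^{O(N)}\varepsilon$. For a suitable polynomial $r$, this is less than one eighth of the gap in (3), and the comparison can be decided. We conclude by (D). □

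**Proof (of Theorem 4)**

*Lower bounds.* By Example 2, Theorem 2 applies with $d=2$. It gives an acyclic graph with arguments $Y,Y'$ of distinct values $y,y'$, such that $y>y'$ if and only if the instance of PosSLP is positive. Add the following arguments, using new leaves.

| Argument | Attackers | Value |
|---|---|---|
| $U_0$ | $Y$ | $1/(1+y)$ |
| $U_1$ | $U_0$ | $1-1/(2+y)$ |
| $U_2$ | $Y'$ and a leaf | $1/(2+y')$ |
| $B_1$ | $U_1,U_2$ | $1/(2+\zeta)$ |
| $B_2$ | a leaf | $1/2$ |
| $A$ | $B_1,B_2$ | $1/(3/2+v(B_1))$ |

Here $\zeta=\dfrac{y-y'}{(2+y)(2+y')}$. If $y>y'$, then $v(B_1)<1/2<v(A)$, and $A$ is well-defended. If $y<y'$, then $v(A)<1/2$, and $A$ is not well-defended. This proves the three lower bounds.

*Upper bounds.* The other two problems reduce to Compare. Let $R$ be the matrix with $R_{AB}=1$ if $B$ attacks $A$, and $R_{AB}=0$ otherwise.

The map $\Gamma$ sends $[0,1]^N$ into the box $[1/(N+1),1]^N$. On this box, in logarithmic coordinates, the absolute row sums of its Jacobian are
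$$\frac{(Rx)_A}{1+(Rx)_A}\le\frac N{N+1}.$$
So the valuation $v$ is unique, and
$$\|x^k-v\|\le\Big(\frac N{N+1}\Big)^k\ln(N+1).$$
Put $\gamma=2N(N+1)$. Polynomially many iterations give a point $x$ with $\gamma\|x-v\|\le1/2$.

We now apply Newton's method to $\Theta(x)=x+x\odot Rx-\mathbf 1$, where $\odot$ is the coordinatewise product. We have $\Theta(v)=0$. With $V=\operatorname{diag}(v)$,
$$\Theta'(v)\,V=\mathrm{Id}+VRV.$$
The row sums of $VRV$ are $v_A(Rv)_A=1-v_A\le N/(N+1)$. Hence $\|\Theta'(v)^{-1}\|\le N+1$.

We also have $\|\Theta'(x)-\Theta'(v)\|\le2N\|x-v\|$. So $\|\Theta'(x)^{-1}\|\le2(N+1)$ whenever $\gamma\|x-v\|\le1/2$. Since $\Theta$ is quadratic, the next Newton iterate $x^+$ satisfies
$$x^+-v=\Theta'(x)^{-1}\big((x-v)\odot R(x-v)\big).$$
Therefore $\gamma\|x^+-v\|\le(\gamma\|x-v\|)^2$. After $r$ steps, each of $O(N^3)$ operations, the error is at most $2^{-2^r}$.

The valuation is the unique solution in $[0,1]^N$ of the quadratic system $\Theta=0$. So (F) gives the separation bound (3) as before. A polynomial $r$ is thus enough to decide Compare, and (D) applies. □

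**Proof (of Consequence 1)** By Theorem 2, $O(r)$ arguments suffice to obtain $0<y-y'\le2^{-2^r}$. Add the arguments of the table above. Then $a=v(A)$ satisfies $0<a-1/2\le2^{-2^r}$.

Add an argument $D$ attacked by itself and by $A$. Its value $z$ satisfies $z(1+z+a)=1$, so $0<1/2-z\le2^{-2^r}$. Take $B=B_2$, for which $x^k_B=1/2$ for all $k\ge1$.

The map $\Gamma$ reverses the order, and $x^0\ge v$. So $x^k\ge v$ for even $k$, and $x^k\le v$ for odd $k$. Now
$$x^{k+1}_D-z=-z\,x^{k+1}_D\,\big((x^k_D-z)+(x^k_A-a)\big).$$
The two differences on the right have the same sign, and both $z$ and $x^{k+1}_D$ are at least $1/3$. Hence $|x^k_D-z|\ge9^{-k}/2$. For even $k$ with $2\le k\le(2^r-2)/4$, this exceeds $2^{-2^r}$, and so $x^k_D>1/2=x^k_B$. □
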